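# The Speed Limit: Optimal Stochastic Second- and Higher-Order Methods under Strong Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the oracle complexity of minimizing an average of convex functions with Lipschitz Hessians under the strong growth condition, a quantitative form of interpolation. With growth constant $\rho$, reaching accuracy $\epsilon$ takes $\Theta(\rho^{4/7}\epsilon^{-2/7}+\rho\log(1/\epsilon))$ evaluations of single-example derivatives. An accelerated subsampled Newton method with batch size one attains this bound. Its cost is independent of the dimension, the number of examples and the variance of the sampled Hessians. The matching lower bound holds for all randomized algorithms. We also obtain tight bounds for strongly-convex objectives, for derivatives of every order $p\ge2$, and when interpolation holds only approximately. Finally, methods that evaluate each sampled example a bounded number of times need $\Omega(\rho^{5/7}\epsilon^{-2/7})$ evaluations, whatever their batch size.

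## 1 Introduction

Training a model usually means minimizing an average of per-example losses. When the model can fit every example, the noise in the stochastic gradients vanishes at the solution. The strong growth condition (SGC) quantifies this effect with a constant $\rho$. Under the SGC, stochastic gradient descent and its accelerated version attain their deterministic rates, up to factors of $\rho$ (Schmidt and Le Roux, 2013; Vaswani et al., 2019).

Deterministic second-order methods are faster than first-order methods in the worst case. For convex functions with Lipschitz Hessians they need $\Theta(\epsilon^{-2/7})$ oracle calls instead of $\Theta(\epsilon^{-1/2})$, and this cost does not depend on the largest curvature (Monteiro and Svaiter, 2013; Arjevani et al., 2019; Kovalev and Gasnikov, 2022; Carmon et al., 2022).

Meng et al. (2020) asked whether interpolation also benefits stochastic second-order methods. They proved that the regularized subsampled Newton method (R-SSN) converges linearly with a constant batch size. Their global rate, however, depends polynomially on the condition number, so it shows no advantage over gradient methods. The difficulty is that the SGC constrains only gradients, while a small batch can estimate the Hessian poorly. Later analyses pay for this error. The rate of Agafonov et al. (2026), for example, contains a Hessian-noise term that costs $\epsilon^{-1/2}$ iterations.

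We show that this term can be avoided, and we identify the best possible global rate.

### 1.1 Contributions

In Section 3, we show that the SGC is preserved, with the same constant, when each loss is replaced by its Moreau envelope. A gradient of one envelope can be approximated by Newton steps on one example, so the full Hessian never has to be estimated. This leads to an accelerated subsampled Newton method (A-SSN). With derivatives of order $p$, the leading term of its complexity is $(\rho^p/\epsilon)^{2/(3p+1)}$.

In Section 4, we turn to the strongly-convex setting of Meng et al. (2020). After an initial cost that is independent of $\epsilon$, A-SSN halves the error every $O(\rho)$ oracle calls. The condition number enters only through a logarithm.

In Section 5, we prove that for $p\ge2$ every term of these bounds is optimal, with no logarithmic gap. We also prove that optimality requires spending more evaluations on some examples than on others, although A-SSN spends only a constant number on average.

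## 2 Background

We minimize $f(w)=\mathbb E_i f_i(w)$ over $\mathbb R^d$. A finite sum is the case where $i$ is uniform on $\{1,\dots,n\}$. Norms are Euclidean or the induced operator norms. We fix an integer $p\ge1$, with $p=2$ corresponding to Newton methods, and make three assumptions.

**(a)** Each $f_i$ is convex, and its $p$-th derivative is $M$-Lipschitz, where $M>0$.

**(b)** The average $f$ is $L$-smooth and has a minimizer $w^*$ with $\|w_0-w^*\|\le R$. We write $f^*=f(w^*)$.

**(c)** For some $\rho\ge1$ and $\sigma\ge0$, and all $w$,
$$\mathbb E_i\|\nabla f_i(w)\|^2\le\rho\|\nabla f(w)\|^2+\sigma^2 .$$

Condition (c) is the SGC when $\sigma=0$, and it is the usual bounded-variance assumption when $\rho=1$.

An algorithm may draw independent samples $i$, and it learns about them only through *oracle calls*. A call returns the value and first $p$ derivatives of one drawn sample at one point. A sample may be queried repeatedly, as in a stochastic line-search, and every call is counted. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $p$.

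For a differentiable convex function $h$, the Moreau envelope is
$$e_\eta h(x)=\min_z\Big\{h(z)+\frac{\|z-x\|^2}{2\eta}\Big\}.$$
It is convex, $1/\eta$-smooth, nonincreasing in $\eta$, and satisfies $\inf h\le e_\eta h\le h$. Every $x$ has a unique representation $x=z+\eta\nabla h(z)$, and then
$$\nabla e_\eta h(x)=\nabla h(z),\qquad e_\eta h(x)=h(z)+\tfrac\eta2\|\nabla h(z)\|^2. \tag{1}$$

## 3 Accelerated Subsampled Newton Methods

### 3.1 Smoothing preserves strong growth

For $\eta>0$, let $\phi_i=e_\eta f_i$ and $\phi=\mathbb E_i\phi_i$.

**Proposition 1.** *Under convexity of the $f_i$ and (c), for all $x$,*
$$\mathbb E_i\|\nabla\phi_i(x)\|^2\le\rho\|\nabla\phi(x)\|^2+\sigma^2, \tag{2}$$
$$e_{\rho\eta}f(x)-\tfrac12\eta\sigma^2\le\phi(x)\le f(x). \tag{3}$$

Appendix E contains the proof. The smoothed problem has the original growth constants, and its components are $1/\eta$-smooth however large the Hessians of the $f_i$ are. A larger $\eta$ makes $\phi$ easier to minimize but makes $\nabla\phi_i$ harder to compute. A-SSN balances these two costs.

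### 3.2 The method

The first routine approximates $\nabla\phi_i(x)$.

**Direction$(i,x,\eta)$.** Let $F(z)=f_i(z)+\|z-x\|^2/(2\eta)$. Start from $z=x$ and repeat:

1. Let $P_z$ be the order-$p$ Taylor polynomial of $f_i$ at $z$, and compute
$$z^+\in\arg\min_u\Big\{P_z(u)+\frac{\|u-x\|^2}{2\eta}+\frac{2pM}{(p+1)!}\|u-z\|^{p+1}\Big\}.$$
2. If $\|\nabla F(z^+)\|\le\frac1{10}\|\nabla f_i(z^+)\|$, return $g=\nabla f_i(z^+)$.
3. Otherwise, replace $z$ by its projection onto $\{u:\langle\nabla F(z^+),u-z^+\rangle\le0\}$.

Each pass uses two oracle calls. For $p=2$, the first pass computes
$$z^+=x-[\nabla^2f_i(x)+\tau I]^{-1}\nabla f_i(x),\qquad \tau=1/\eta+2M\|z^+-x\|,$$
which is an R-SSN step with the gradient and Hessian of the same example.

The second routine takes $K=\lceil600\rho\rceil$ steps along such directions.

**Epoch$(y,\eta)$.** Set $x_0=y$. For $k=0,\dots,K-1$, draw a fresh sample $i_k$ and set
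$$g_k=\text{Direction}(i_k,x_k,\eta),\qquad x_{k+1}=x_k-\frac\eta{100}g_k .$$
Return $\bar x=\sum_k\pi_kx_k$ and $\bar g=\sum_k\pi_kg_k$, where $\pi_k=\frac{2(2K-k)}{K(3K+1)}$.

The weights sum to one and lie in $[\frac1{2K},\frac2K]$. An epoch behaves like a single proximal step of size
$$\Lambda(\eta)=\frac{(3K+1)\eta}{400}\in[4\rho\eta,5\rho\eta].$$

**A-SSN.** Set $v_0=w_0$ and $A_0=0$.

*Acceleration.* For $t=1,\dots,T$, let $a_t>0$ solve $2a_t^2=\Lambda(\eta_t)(A_{t-1}+a_t)$. Set $A_t=A_{t-1}+a_t$ and
$$y_t=\frac{A_{t-1}w_{t-1}+a_tv_{t-1}}{A_t},\qquad(w_t,\bar g_t)=\text{Epoch}(y_t,\eta_t),\qquad v_t=v_{t-1}-a_t\bar g_t .$$

*Cool-down.* For $t=T+1,\dots,T+J$, set $\eta_t=\eta_{t-1}/2$ and let $w_t$ be the point returned by $\text{Epoch}(w_{t-1},\eta_t)$. Output $w_{T+J}$.

The cool-down converts a guarantee for $\phi$ into one for $f$. Between samples, the method stores only a constant number of vectors.

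### 3.3 Global convergence

**Theorem 1 (Convex objectives).** *Under (a)–(c), run A-SSN with (i) an integer*
$$T\ge\Big(\frac{MR^{p+1}}{\rho^{(p+1)/2}\,\epsilon}\Big)^{\frac2{3p+1}}+\frac{\sigma^2R^2}{\rho\epsilon^2},$$
*(ii) $\eta_t=\frac{R^2}{\rho\epsilon T^2}(t/T)^{3(p-1)/2}$ for $t\le T$, and (iii) $J=\lceil\log_2(1+LR^2/\epsilon)\rceil$. Then $\mathbb Ef(w_{T+J})-f^*\lesssim\epsilon$, and the expected number of oracle calls is $\lesssim\rho(T+J)$. Consequently, expected error $\epsilon$ is reached at an expected cost*
$$N\lesssim\Big(\frac{\rho^pMR^{p+1}}\epsilon\Big)^{\frac2{3p+1}}+\rho\log\Big(2+\frac{LR^2}\epsilon\Big)+\frac{\sigma^2R^2}{\epsilon^2}.$$

We prove this in Appendix A. For $p=2$, the first term is $\rho^{4/7}(MR^3/\epsilon)^{2/7}$. In comparison, accelerated SGD under the SGC costs $O(\rho\sqrt{LR^2/\epsilon})$ (Vaswani et al., 2019). Even if a batch of size $\rho$ gave exact derivatives, the optimal deterministic method would cost $\rho(MR^3/\epsilon)^{2/7}$.

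The theorem also applies without interpolation. For $\rho=1$ it gives the deterministic cost plus the statistical cost $\sigma^2R^2/\epsilon^2$ and an additive logarithm. Noise in the second and higher derivatives does not appear.

## 4 A-SSN under Strong Convexity

For strongly-convex objectives, we restart the acceleration phase with halved values of $R$ and perform the cool-down only once.

**Theorem 2 (Strongly-convex objectives).** *Let $p\ge2$. Under (a)–(c) and (d) $\mu$-strong-convexity of $f$, restarted A-SSN reaches expected error $\epsilon\le\mu R^2$ at an expected cost*
$$N\lesssim\Big(\frac{\rho^pMR^{p-1}}\mu\Big)^{\frac2{3p+1}}+\rho\log\Big(2+\frac{LR^2}\epsilon\Big)+\frac{\sigma^2}{\mu\epsilon}.$$

Appendix B gives the schedule and the proof. For Newton methods under the SGC, the bound is
$$\rho^{4/7}(MR/\mu)^{2/7}+\rho\log(2+LR^2/\epsilon).$$
The global bound of Meng et al. (2020) does not need Lipschitz Hessians, but for the unregularized method it is of order $(L/\mu)^2\log(1/\epsilon)$ even with full batches.

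## 5 Lower Bounds

We treat the convex and strongly-convex cases together by allowing $\mu=0$. The bounds concern guarantees that hold in every dimension and for every distribution of samples.

**Theorem 3 (Optimality).** *Let $p\ge2$, $\rho\ge2$, $\mu\ge0$, $L\ge MR^{p-1}+\mu$ and $\epsilon\le LR^2/100$. Suppose that, on every problem satisfying (a)–(d), a randomized algorithm has expected error at most $\epsilon$ and makes at most $N$ calls in expectation. Then, with $\bar\epsilon=\epsilon+\mu R^2$,*
$$N\gtrsim\Big(\frac{\rho^pMR^{p+1}}{\bar\epsilon}\Big)^{\frac2{3p+1}}+\rho\log\frac{LR^2}\epsilon+\frac{\sigma^2R^2}{\epsilon\,\bar\epsilon}. \tag{4}$$

The proof, in Appendix C, makes no linear-span assumption and allows unbounded queries. Theorem 1 matches (4) when $\mu R^2\le\epsilon$, and Theorem 2 matches it otherwise. Hence (4) is the minimax complexity. Some lower bound on $L$ is needed, since for very small $L$ a first-order method is faster.

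A-SSN keeps working on an example until the test in step 2 passes. The next result shows that a fixed budget per example cannot replace this rule.

**Theorem 4 (Bounded work per example).** *In the setting of Theorem 3, let $\mu=\sigma=0$ and $\epsilon\le c_pMR^{p+1}/\rho$, where $c_p>0$ depends only on $p$. If the algorithm queries each drawn sample at most $q$ times, then*
$$N\gtrsim\frac1q\,\rho^{\frac{3p-1}{3p+1}}\Big(\frac{MR^{p+1}}\epsilon\Big)^{\frac2{3p+1}} .$$

Appendix D contains the proof. The case $q=1$ covers every method that evaluates derivatives once on each fresh batch, with any batch sizes, momentum or memory. For $p=2$, such methods pay at least $\rho^{5/7}$ where A-SSN pays $\rho^{4/7}$. We do not prove an upper bound for this restricted class.

## 6 Related Work

The closest work on interpolation is that of Meng et al. (2020). Roy et al. (2020) analyze stochastic cubic regularization under the SGC for non-convex objectives. They do not reach the deterministic rate, and they suggest that growth conditions on the Hessians are needed. Their analysis assumes smoothness only of the average. Our results show that no such condition is needed when the individual losses are convex with Lipschitz Hessians.

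For convex problems with gradient noise $\sigma$ and Hessian noise $\sigma_2$, Agafonov et al. (2026) obtain the rate $\sigma R/\sqrt N+\sigma_2R^2/N^2+MR^3/N^{7/2}$ on a domain of diameter $R$. This matches the lower bound of Agafonov et al. (2024). Their Hessian estimates need not be derivatives of a sample function that can be queried again, so that lower bound does not apply to our oracle.

For general sums of $n$ convex functions with Lipschitz Hessians, Zhang et al. (2026) prove a lower bound of $\Omega(n+n^{5/7}\epsilon^{-2/7})$. The SGC therefore does more than replace $n$ by $\rho$. Tsedenov and Kovalev (2026) study finite sums under average smoothness.

For $p=1$, the leading term of Theorem 1 is $\sqrt{\rho MR^2/\epsilon}$. A square-root dependence on $\rho$ was sought by Mishkin et al. (2024), who later reported an error in their proof. Tyurin et al. (2026) report related first-order bounds under mean-squared smoothness. Our claims of novelty concern $p\ge2$.

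Several of our tools come from earlier work:

- Direction combines regularized Taylor steps (Nesterov and Polyak, 2006; Nesterov, 2021) with the projection of Solodov and Svaiter (1999).
- Viewing stochastic proximal steps as gradient steps on averaged envelopes is known; see Li et al. (2024).
- The outer loop is an accelerated inexact proximal method (Güler, 1992; Monteiro and Svaiter, 2013). Fixing its step sizes in advance and amortizing the inner cost is due to Kovalev and Gasnikov (2022).
- The cool-down resembles recursive regularization (Allen-Zhu, 2018).
- Our main lower bound uses a chain in the style of Arjevani et al. (2019), the flattened links and orthogonal copies of Woodworth and Srebro (2016), and a wall in the spirit of Bubeck et al. (2019). For a single function, Garg et al. (2021) proved randomized lower bounds that are tight up to logarithms.

## 7 Conclusion

We determined the minimax complexity of stochastic convex optimization with second and higher derivatives under strong growth. Batch size one suffices to attain the deterministic dependence on the accuracy, and the optimal dependence on the growth constant is $\rho^{2p/(3p+1)}$.

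Our results count oracle calls rather than arithmetic operations. The method needs the problem constants, and we have not tuned or tested it numerically. Adaptive versions, and the affine-invariant analysis for self-concordant losses raised by Meng et al. (2020), are not addressed here.

## A Proof of Theorem 1

We first analyze one epoch, using Proposition 1 and Lemma 3, both proved in Appendix E.

**Lemma 1.** *Fix $y$ and $\eta$. Let $\Lambda=\Lambda(\eta)$ and $S=\eta\sum_k\pi_k\mathbb E\|g_k\|^2$. For every fixed $w$,*
$$\mathbb E\phi(\bar x)+\frac S{100}\le\phi(w)+\langle\mathbb E\bar g,y-w\rangle-\frac\Lambda4\mathbb E\|\bar g\|^2+\frac{\eta\sigma^2}2. \tag{5}$$
*If $r>0$ satisfies $\eta Mr^{p-1}\le1$, the epoch makes $\lesssim\rho(1+\eta S/r^2)$ calls in expectation.*

*Proof.* Lemma 3 gives $\|g_k\|\le2\|\nabla\phi_{i_k}(x_k)\|$. Together with (2) and smoothness of $\phi$, this shows inductively that all second moments below are finite. The cost bound follows from Lemma 3 and $\pi_k\ge1/(2K)$.

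Let $\beta=\eta/100$ and $\delta_k=y-x_k$, so that $\delta_0=0$ and $\delta_{k+1}-\delta_k=\beta g_k$. Telescoping gives, for $j\le K$,
$$\beta\sum_{k<j}\langle g_k,x_k-w\rangle=\langle\delta_j,y-w\rangle-\frac12\|\delta_j\|^2+\frac{\beta^2}2\sum_{k<j}\|g_k\|^2 .$$
Average this identity over the $2K$ values $j=\min\{s,K\}$, $s=1,\dots,2K$. Index $k$ occurs $2K-k$ times, and $\beta(2K-k)/(2K)=\Lambda\pi_k$. In particular, the average of $\delta_j$ is $\Lambda\bar g$.

Let $Q$ be the corresponding average of $\mathbb E\|\delta_j\|^2$. Jensen's inequality and $\pi_k\le2/K$ give
$$\Lambda^2\,\mathbb E\|\bar g\|^2\le Q,\qquad\|y-\mathbb E\bar x\|^2\le4Q. \tag{6}$$
Divide the averaged identity by $\Lambda$, apply (12) to each term, and take expectations. Since $i_k$ is independent of $x_k$ and $\phi$ is convex,
$$\mathbb E\phi(\bar x)-\phi(w)+\frac\eta2\sum_k\pi_k\mathbb E\|g_k-\nabla\phi_{i_k}(w)\|^2\le\langle\mathbb E\bar g,y-w\rangle-\frac Q{2\Lambda}+\frac S{100}. \tag{7}$$

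We use (7) twice, first to bound $S$. Write $y=u+\Lambda G$ with $G=\nabla\phi(u)$, and take $w=u$. Convexity and (6) give
$$\mathbb E\phi(\bar x)-\phi(u)\ge\langle G,\mathbb E\bar x-u\rangle\ge\Lambda\|G\|^2-2\sqrt Q\,\|G\|,$$
and $\langle\mathbb E\bar g,y-u\rangle\le\sqrt Q\,\|G\|$. By $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and (2), the third term on the left of (7) is at least $\frac S4-\frac\eta2(\rho\|G\|^2+\sigma^2)$. Since $\rho\eta\le\Lambda/4$, it follows that
$$\frac{24}{100}S\le3\sqrt Q\,\|G\|-\frac78\Lambda\|G\|^2+\frac{\eta\sigma^2}2\le\frac{3Q}\Lambda+\frac{\eta\sigma^2}2 .$$
Hence $S/50\le Q/(4\Lambda)+\eta\sigma^2/24$.

Now take any $w$ in (7), discard the nonnegative sum, and add $S/100$ to both sides. The bound on $S/50$ and the first inequality in (6) yield (5). ∎

We prove the theorem under the weaker assumption $\mathbb E\|w_0-w^*\|^2\le R^2$, which Appendix B needs. Let $\phi^t$ and $\Lambda_t$ correspond to $\eta_t$. Let $S_t$ be the unconditional expectation of $S$ in epoch $t$, and define
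$$\Delta_t=\mathbb E\,e_{\rho\eta_t}f(w_t)-f^*\ge0 .$$

**Parameters.** Since $a_t=\sqrt{\Lambda_tA_t/2}$,
$$\sqrt{A_t}-\sqrt{A_{t-1}}=\frac{a_t}{\sqrt{A_t}+\sqrt{A_{t-1}}}\asymp\sqrt{\Lambda_t}.$$
As $\Lambda_t$ is proportional to $t^{3(p-1)/2}$, summation gives
$$A_t\asymp\rho\eta_tt^2,\qquad A_T\asymp R^2/\epsilon. \tag{8}$$
Let $r_t=R/(\sqrt\rho\,t^{3/2})$. The choice of $T$ ensures that, for $t\le T$,
$$\eta_tMr_t^{p-1}=\frac{MR^{p+1}}{\epsilon\,\rho^{(p+1)/2}\,T^{(3p+1)/2}}\le1,\qquad T\eta_T\sigma^2\le\epsilon. \tag{9}$$

**Acceleration.** Condition on the past and apply (5) with $w=(A_{t-1}w_{t-1}+a_tw^*)/A_t$. The sequence $\eta_t$ is nondecreasing, so $\phi^t\le\phi^{t-1}$, where we set $\phi^0=f$. Also $\phi^t(w^*)\le f^*$. By convexity,
$$A_t\phi^t(w)\le A_{t-1}\phi^{t-1}(w_{t-1})+a_tf^* .$$
Furthermore, $A_t(y_t-w)=a_t(v_{t-1}-w^*)$ and $A_t\Lambda_t/4=a_t^2/2$. Multiplying (5) by $A_t$ therefore shows that
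$$\Phi_t=\mathbb E\Big[A_t\big(\phi^t(w_t)-f^*\big)+\tfrac12\|v_t-w^*\|^2\Big]$$
satisfies $\Phi_t+A_tS_t/100\le\Phi_{t-1}+A_t\eta_t\sigma^2/2$. Summing and using (3), (8) and (9),
$$A_T\Delta_T+\frac1{100}\sum_{t\le T}A_tS_t\le\frac{R^2}2+A_T\epsilon\lesssim R^2. \tag{10}$$
In particular, $\Delta_T\lesssim\epsilon$.

The same inequality controls the cost. By (8), $\eta_t/r_t^2=\rho\eta_tt^3/R^2\lesssim TA_t/R^2$. So (10) gives $\sum_{t\le T}\eta_tS_t/r_t^2\lesssim T$. By Lemma 1 and (9), this phase makes $\lesssim\rho T$ calls in expectation.

**Cool-down.** For $t>T$ we have $\Lambda_t\ge4\rho\eta_t=2\rho\eta_{t-1}$. By Young's inequality and $\phi^t\le f$, the right side of (5) is at most
$$f(w)+\frac{\|w_{t-1}-w\|^2}{2\rho\eta_{t-1}}+\frac{\eta_t\sigma^2}2 .$$
Minimize over $w$, apply (3) on the left, and take expectations. This gives
$$\Delta_t+S_t/100\le\Delta_{t-1}+\eta_t\sigma^2 .$$
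Since $\sum_{t>T}\eta_t\sigma^2\le\eta_T\sigma^2\le\epsilon$, we obtain $\Delta_{T+J}+\sum_{t>T}S_t\lesssim\epsilon$.

Lemma 1 applies with $r=r_T$, and $\eta_t/r_T^2\le\eta_T/r_T^2=T/\epsilon$. The cool-down therefore makes $\lesssim\rho(J+T)$ calls in expectation.

**Removing the envelope.** The choice of $J$ gives $\nu:=\rho\eta_{T+J}\le1/L$. Write $w_{T+J}=u+\nu\nabla f(u)$. By smoothness and (1),
$$f(w_{T+J})-f^*\le f(u)-f^*+\tfrac32\nu\|\nabla f(u)\|^2\le3\big(e_\nu f(w_{T+J})-f^*\big).$$
Thus $\mathbb Ef(w_{T+J})-f^*\le3\Delta_{T+J}\lesssim\epsilon$. Taking the smallest admissible $T$ and rescaling $\epsilon$ by a constant gives the bound on $N$. ∎

## B Proof of Theorem 2

Strong convexity gives $f(u)-f^*\ge\frac\mu2\|u-w^*\|^2$. Taking envelopes of both sides,
$$\|w-w^*\|^2\le2(\nu+1/\mu)\big(e_\nu f(w)-f^*\big).$$

Let $R_s=2^{-s}R$, and let $s^*$ be the first $s\ge0$ with $\mu R_s^2\le\epsilon$. In stage $s<s^*$, run only the acceleration phase, starting from the previous output. Use radius $R_s$, accuracy $c\mu R_s^2$, and the smallest admissible $T\ge1/c$.

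Suppose the starting point has mean squared distance at most $R_s^2$ from $w^*$. Then (10) gives $\Delta_T\lesssim c\mu R_s^2$, and so
$$\mathbb E\|w_T-w^*\|^2\le2(\rho\eta_T+1/\mu)\Delta_T\lesssim(T^{-2}+c)R_s^2 .$$
For a small enough $c$ depending only on $p$, this is at most $R_{s+1}^2$. By induction, the assumption holds at every stage.

The expected cost of stage $s$ is at most a constant times
$$\rho+\Big(\frac{\rho^pMR_s^{p-1}}\mu\Big)^{\frac2{3p+1}}+\frac{\sigma^2}{\mu^2R_s^2}.$$
There are $\lesssim\log(2+\mu R^2/\epsilon)$ stages. The middle terms decrease geometrically because $p\ge2$. The last terms increase geometrically and are at most $\sigma^2/(\mu\epsilon)$.

Finally, apply Theorem 1 with radius $R_{s^*}$ and accuracy $\epsilon$. Since $R_{s^*}^2/\epsilon\le1/\mu$, this costs
$$\lesssim\Big(\frac{\rho^pMR^{p-1}}\mu\Big)^{\frac2{3p+1}}+\rho\log\Big(2+\frac L\mu\Big)+\frac{\sigma^2}{\mu\epsilon}.$$
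Both $L/\mu$ and $\mu R^2/\epsilon$ are at most $LR^2/\epsilon$, so the costs add up to the stated bound. ∎

## C Proof of Theorem 3

Take $w_0=0$, and stop the algorithm if it attempts more than $N'=\lfloor10N\rfloor$ calls. By Markov's inequality, on every admissible problem it then has error at most $10\epsilon$ with probability at least $4/5$. We may assume that a sample is drawn when it is first queried, so at most $N'$ samples are used. It suffices to prove each term of (4) separately.

### C.1 The first term

Fix a convex $C^\infty$ function $\psi$ that vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. Then $0\le\psi'\le1$ and $\psi(3)\ge1$.

Let $u_1,\dots,u_m\in\mathbb R^D$ be orthonormal. For $x\in\mathbb R^D$, write $x_j=\langle u_j,x\rangle$ and set $x_0=4m$. With $r=4m^{3/2}$ and $1\le k\le m$, define
$$h_k(x)=\sum_{j=1}^k\psi(x_{j-1}-x_j),\qquad W(x)=2\sqrt m\Big(\sqrt{r^2+\|x\|^2}-2r\Big),$$
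$$H_k=h_k+m\,\psi\Big(\frac{W-h_k}m\Big),\qquad H=H_m .$$

**Lemma 2.** *There is a radius $B$ depending only on $m$ such that:*

1. *$H$ is convex and nonnegative, and it vanishes at a point of norm $r$.*
2. *For each $l\ge2$, the $l$-th derivative of $H$ is bounded by a constant depending only on $l$.*
3. *If $\|x\|>B$, or if $|x_j|<\frac12$ for all $j\ge k$, then $H=H_k$ near $x$ and $H(x)\ge m$.*

*Proof.* The map $(a,b)\mapsto a+m\psi((b-a)/m)$ is convex and nondecreasing in both arguments, so $H$ is convex. Clearly $H\ge h_m\ge0$. At $x=4m\sum_ju_j$ we have $\|x\|=r$, $h_m=0$ and $W<0$, so $H=0$.

For the second claim it suffices to differentiate along lines of unit speed, since the derivatives are symmetric forms. The first derivatives of $h_m$ and $W$ are at most $\sqrt m$ and $2\sqrt m$ in absolute value. For $l\ge2$, the $l$-th derivative of $h_m$ is at most $2^l\|\psi^{(l)}\|_\infty$, and that of $W$ is $O(\sqrt m\,r^{1-l})=O(1)$.

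By the chain rule, the $l$-th derivative of $H-h_m$ is a sum of boundedly many terms. Each is $m^{1-j}\psi^{(j)}$ times a product of $j$ derivatives of $W-h_m$ of total order $l$. Such a term is $O(1)$ for $j=1$ and $O(m^{1-j/2})$ for $j\ge2$.

For the third claim, note that $h_k\le h_m\le\psi(4m)+\sqrt m\|x\|$. We can therefore choose $B$ so that $W-h_k\ge3m$ whenever $\|x\|>B$. In that region $H_k=W+m(\psi(2)-2)$ for every $k$, and $H\ge m\psi(3)\ge m$.

In the other case, the terms of $h_m$ with $j>k$ vanish near $x$, so $H=H_k$ there. Jensen's inequality gives $H(x)\ge h_m(x)\ge m\psi((4m-x_m)/m)\ge m$. ∎

**The instance.** Let $n=\lfloor\rho\rfloor$, and split $w\in\mathbb R^{nD}$ into blocks $w_{(1)},\dots,w_{(n)}$. Let $H^{(i)}$ be copies of $H$ built from independent, uniformly random orthonormal systems. For $i$ uniform on $\{1,\dots,n\}$, set
$$f_i(w)=\gamma H^{(i)}\big(w_{(i)}/s\big)+\frac{n\mu}2\|w_{(i)}\|^2,\qquad s=\frac R{r\sqrt n},\qquad\gamma=cMs^{p+1}.$$
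For a small $c$ depending only on $p$, Lemma 2 gives (a) and shows that $f$ is $(MR^{p-1}+\mu)$-smooth. It is also $\mu$-strongly-convex.

The gradients of different components are orthogonal, so $\mathbb E_i\|\nabla f_i\|^2=n\|\nabla f\|^2$ and (c) holds. All the chain terms vanish at a common point of norm $R$. Hence $f^*\le\mu R^2/2$, and some minimizer has norm at most $R$.

**Each call reveals at most one direction.** Append to the run one query of every component at the output point. Consider a modified oracle that answers the $k$-th query of component $i$ using $H_k^{(i)}$ in place of $H^{(i)}$, for $k\le m$.

In the modified run, the $k$-th query of component $i$ is determined by the algorithm's randomness, the drawn indices, the other components, and the first $k-1$ directions of component $i$. Given these, each remaining direction is uniform on the unit sphere of a subspace of dimension at least $D-m$.

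If the rescaled query $x=w_{(i)}/s$ has $\|x\|\le B$, then for $j\ge k$ the conditional mean of $x_j^2$ is at most $B^2/(D-m)$. By Chebyshev's inequality and a union bound, all these queries satisfy the hypothesis of Lemma 2(3), except with probability at most $4nm^2B^2/(D-m)$. This tends to zero as $D\to\infty$. Outside this exceptional event, the modified and true runs coincide.

**Counting.** Suppose $N'\le nm/2$. Then at least $n/2$ components receive fewer than $m$ calls before the appended queries. By Lemma 2(3), with probability tending to one the error is at least $\gamma m/2-\mu R^2/2$. Moreover,
$$\gamma m\asymp MR^{p+1}\,n^{-(p+1)/2}\,m^{-(3p+1)/2}. \tag{11}$$
Choose the largest $m\ge1$ for which $\gamma m/2>10\epsilon+\mu R^2/2$. The success guarantee then forces
$$N'>\frac{nm}2\gtrsim\Big(\frac{\rho^pMR^{p+1}}{\bar\epsilon}\Big)^{\frac2{3p+1}} .$$
If no such $m$ exists, the first term of (4) is $\lesssim\rho$ and is dominated by the second.

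### C.2 The second term

Draw $\theta$ uniformly from $\{\pm R/\sqrt d\}^d$. Let
$$f_i(w)=\frac{\rho L}2\sum_{j=1}^db_{ij}(w_j-\theta_j)^2,$$
where $w_j$ is the $j$-th coordinate and the $b_{ij}$ are independent Bernoulli variables with mean $1/\rho$. Then $f(w)=\frac L2\|w-\theta\|^2$ and $\mathbb E_i\|\nabla f_i\|^2=\rho\|\nabla f\|^2$. The components are quadratic, so (a) holds for $p\ge2$.

Reveal $N'$ samples in full. Each coordinate is absent from all of them independently with probability $(1-1/\rho)^{N'}\ge4^{-N'/\rho}$. On the absent coordinates, the signs of $\theta$ remain independent and uniform. Each such coordinate contributes at least $LR^2/(2d)$ to the error with probability at least $1/2$.

As $d\to\infty$, the error therefore exceeds $\frac15LR^2\,4^{-N'/\rho}$ with probability tending to one. Hence
$$N'\ge\rho\log_4\frac{LR^2}{50\epsilon}\gtrsim\rho\log\frac{LR^2}\epsilon .$$

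### C.3 The third term

This is the classical two-point argument. Let $\sigma>0$, $d=1$ and $\lambda=\max\{\mu,40\epsilon/R^2\}\le L$. For $\theta=\pm\sqrt{40\epsilon/\lambda}$, let
$$f_i(w)=\tfrac\lambda2w^2-(\lambda\theta+\sigma\xi_i)w,\qquad\xi_i\sim\mathcal N(0,1).$$
Both problems are admissible, and no point has error at most $10\epsilon$ for both. The two laws of $N'$ samples must therefore have total variation distance at least $3/5$. Their Kullback–Leibler divergence is $80N'\lambda\epsilon/\sigma^2$. Pinsker's inequality gives
$$N'\gtrsim\frac{\sigma^2}{\lambda\epsilon}\asymp\frac{\sigma^2R^2}{\epsilon\bar\epsilon}.\qquad∎$$

## D Proof of Theorem 4

Define $N'$ as in Appendix C, and take the construction of Appendix C.1 with $n=1$ and $\mu=0$. Let a sample equal $\gamma H(w/s)$ with probability $1/\rho$, and let it be the zero function otherwise. This problem satisfies (a) and (b), and it satisfies the SGC with equality.

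Suppose $N'\le\rho m/(2q)$. The expected number of calls to nonzero samples is at most $qN'/\rho\le m/2$. With probability at least $1/2$, there are fewer than $m$ such calls. By the argument in Appendix C.1, the error is then at least $\gamma m/\rho$, outside an event whose probability vanishes as $D\to\infty$.

Choose the largest $m\ge1$ with $\gamma m/\rho>10\epsilon$. It exists when $c_p$ is small enough, and (11) gives $m\gtrsim(MR^{p+1}/(\rho\epsilon))^{2/(3p+1)}$. The success guarantee forces $N'>\rho m/(2q)$, which is the claim. ∎

## E Common Results

**Proof of Proposition 1.** Write $x=u+\rho\eta G$ with $G=\nabla f(u)$. Let $G_i=\nabla f_i(u)$ and $g_i=\nabla\phi_i(x)$. By (1), $g_i=\nabla f_i(x-\eta g_i)$. Monotonicity of $\nabla f_i$ between $x-\eta g_i$ and $x$ gives $\|g_i\|\le\|\nabla f_i(x)\|$, so $g_i$ is square-integrable.

Monotonicity between $x-\eta g_i$ and $u$ gives $\langle g_i-G_i,\rho G-g_i\rangle\ge0$. Since $2\langle G_i,g_i\rangle\le\|G_i\|^2+\|g_i\|^2$, it follows that
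$$\|g_i\|^2\le2\rho\langle g_i-G_i,G\rangle+\|G_i\|^2 .$$
Taking expectations and applying (c) at $u$,
$$\mathbb E\|g_i\|^2\le2\rho\langle\nabla\phi(x),G\rangle-\rho\|G\|^2+\sigma^2\le\rho\|\nabla\phi(x)\|^2+\sigma^2 .$$
This is (2).

Replacing $f_i$ by its tangent at $u$ in the definition of the envelope gives
$$\phi_i(x)\ge f_i(u)+\langle G_i,x-u\rangle-\tfrac\eta2\|G_i\|^2 .$$
Taking expectations and applying (c) and (1),
$$\phi(x)\ge f(u)+\tfrac{\rho\eta}2\|G\|^2-\tfrac12\eta\sigma^2=e_{\rho\eta}f(x)-\tfrac12\eta\sigma^2 .$$
The upper bound in (3) follows from $\phi_i\le f_i$. ∎

**Lemma 3.** *Direction$(i,x,\eta)$ terminates. Its output satisfies $\|g-\nabla\phi_i(x)\|\le\|g\|/10$ and, for all $w$,*
$$\phi_i(x)-\phi_i(w)+\frac\eta2\|g-\nabla\phi_i(w)\|^2\le\langle g,x-w\rangle+\frac\eta{200}\|g\|^2. \tag{12}$$
*If $r>0$ satisfies $\eta Mr^{p-1}\le1$, it makes $\lesssim1+\eta^2\|g\|^2/r^2$ calls.*

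*Proof.* In any pass, put $g=\nabla f_i(z^+)$ and $x'=z^++\eta g$. By (1), $g=\nabla\phi_i(x')$. Also $x'-x=\eta\nabla F(z^+)$. Smoothness of $\phi_i$ therefore gives
$$\|g-\nabla\phi_i(x)\|\le\|\nabla F(z^+)\|. \tag{13}$$

*Accuracy.* When the test passes, (13) gives the first claimed inequality, and $\|x'-x\|\le\eta\|g\|/10$. Since $\phi_i$ is convex and $1/\eta$-smooth,
$$\phi_i(x)\le\phi_i(x')+\langle g,x-x'\rangle+\frac{\|x-x'\|^2}{2\eta},$$
$$\phi_i(w)\ge\phi_i(x')+\langle g,w-x'\rangle+\frac\eta2\|g-\nabla\phi_i(w)\|^2 .$$
Subtracting gives (12).

*Cost.* Let $z^*$ minimize $F$, and let $\ell=\|x-z^*\|=\eta\|\nabla\phi_i(x)\|$. In a given pass, put $h=z^+-z$ and $\lambda=\frac{2pM}{p!}\|h\|^{p-1}$. Optimality of $z^+$ and Taylor's theorem give
$$\|\nabla F(z^+)+\lambda h\|\le\frac M{p!}\|h\|^p\le\frac\lambda2\|h\| .$$
Consequently,
$$\|\nabla F(z^+)\|\le\tfrac32\lambda\|h\|\le3M\|h\|^p,\qquad\langle\nabla F(z^+),-h\rangle\ge\tfrac12\lambda\|h\|^2\ge\tfrac13\|\nabla F(z^+)\|\,\|h\| .$$

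If the test fails, then $h\ne0$ and the projection moves $z$ by at least $\|h\|/3$. The half-space contains $z^*$ by convexity, so $\|z-z^*\|^2$ decreases by at least $\|h\|^2/9$. Thus the sum of $\|h\|^2$ over all failed passes is at most $9\ell^2$. In particular, no pass fails if $\ell=0$.

By (13), the test passes whenever $\|\nabla F(z^+)\|\le\ell/(11\eta)$. A failed pass therefore has $\|h\|^p>\ell/(33\eta M)$. The number of failed passes is at most
$$9\big(33\,\eta M\ell^{p-1}\big)^{2/p},$$
which proves termination. If $\eta Mr^{p-1}\le1$, this number is $\lesssim(\ell/r)^{2(p-1)/p}\le1+\ell^2/r^2$. Finally, (13) gives $\ell\le1.1\,\eta\|g\|$ at termination. ∎
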